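# Semidefinite outer approximations for canonical DC problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer approximation algorithms for canonical DC problems replace two convex bodies in $\mathbb R^n$ with simpler supersets. For relative accuracy $\delta$, cutting planes may require on the order of $\delta^{-(n-1)/2}$ inequalities. We prove that, for fixed $n\ge2$ and any $\nu>0$, every convex body of bounded asymmetry about the origin has such an approximation that is the projection of one linear matrix inequality of order $O(\delta^{-(n-1)/5-\nu})$. No smoothness or curvature is assumed. Linear and second-order cone descriptions cannot match this bound in the worst case: even with additional variables, their exponent is at least $(n-1)/4$. For semidefinite descriptions we prove the lower bound $(n-1)/8$ on the exponent. As a consequence, approximate optimality can be reached by calling a bilinear oracle on sets whose descriptions have the above order and never grow.

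**Keywords** DC problems · Polar set · Outer approximation · Semidefinite lifts · Positive semidefinite rank

## 1 Introduction

A canonical DC problem asks for the minimum of a linear function over a convex set from which the interior of another convex set has been removed. Outer approximation is one of the classical ways to solve it [21]. Bigi, Frangioni and Zhang [5] organized these methods around an oracle that maximizes a scalar product over $S\times Q$. Here $S$ contains a level set, and $Q$ contains the polar of the removed set. They identified the oracle as the likely bottleneck and noted that the descriptions of $S$ and $Q$ may become very large. Since their framework admits arbitrary convex supersets, it raises the question of how small these descriptions can be.

For polytopes in the original space the answer is classical. Accuracy $\delta$ requires $O(\delta^{-(n-1)/2})$ facets or vertices, and the ball shows that this is optimal [7,8]. Refinements are given in [1,16], and related DC algorithms are studied in [17].

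Additional variables can help. Balls have linear lifts of logarithmic size [4]. Every $N$-gon has a lift with $O(N^{2/3})$ inequalities [19]. In fixed dimension, the convex hull of $N$ random points on a sphere typically has one with $O(\sqrt N)$ inequalities [14]. Lifts of general bodies are studied in [2,3,15], mainly for coarse accuracy in high dimension. For general bodies in fixed dimension $n\ge3$, we know of no published improvement on the exponent $(n-1)/2$.

In this paper we lower the exponent to $(n-1)/5+\nu$, for any $\nu>0$, by using semidefinite lifts (Theorem 2). The constant depends only on $n$, $\nu$ and the asymmetry of the body about the origin. In the worst case, linear and second-order cone lifts have exponent at least $(n-1)/4$, and semidefinite lifts at least $(n-1)/8$ (Theorem 3). Thus the semidefinite bound is out of reach for every polyhedral method, although we do not determine the best semidefinite exponent.

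The main difficulty is that the approximation must hold everywhere. Near edges and flat pieces, a point can be almost active for many polar points, and vice versa. We show that the primal-polar slack matrix can nevertheless be split into few submatrices, on each of which the small entries are arranged along a tree (Theorem 1).

Section 2 reduces the question to a matrix factorization. Section 3 proves the structural result. Section 4 constructs the lifts, applies them to the DC problem and proves the lower bounds. Section 5 compares the results with earlier work.

## 2 The canonical DC problem

Let $n\ge2$ be fixed and put $p=n-1$. Scalar products are written by juxtaposition, $B$ is the Euclidean unit ball, and $K^*$ is the polar of $K$. We write $[\mathcal P]$ for the indicator of a statement $\mathcal P$. As in [5], we consider

$$\text{(CDC)}\qquad \gamma^*=\min\{dx\mid x\in\Omega\setminus\operatorname{int}C\}.$$

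We assume that the problem is feasible, $\Omega$ is closed and convex, $C$ is compact and convex, and

$$0\in\operatorname{int}\Omega\cap\operatorname{int}C,\qquad dx>0\quad\forall x\in\Omega\setminus\operatorname{int}C.\tag{1}$$

Then $\gamma^*>0$. For each feasible value $\gamma$, the set $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$ is a convex body with the origin in its interior. The problem is *regular* if removing $C$ instead of its interior leaves the infimum unchanged. In that case $\gamma$ is optimal exactly when $D(\gamma)\subseteq C$ [5, Sect. 2]. Approximate optimality is certified by convex sets $S,Q$ such that

$$D(\gamma)\subseteq S,\qquad C^*\subseteq Q,\qquad \max\{vz-1\mid z\in S,\ v\in Q\}\le\delta.\tag{2}$$

A *lift of order $r$* of a set is a compact set $\{u\mid A_0+\sum_iu_iA_i\succeq0\}$, with symmetric $r\times r$ matrices $A_i$, that maps affinely onto it. Diagonal matrices give linear lifts with $r$ inequalities.

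For a nonnegative matrix $M$, let $\operatorname{rk}M$ be its *positive semidefinite rank*. This is the least $r$ such that $M(x,y)=\operatorname{tr}(A_xB_y)$ for positive semidefinite $r\times r$ matrices $A_x,B_y$. We use the following elementary rules and their transposes; see [10].

- The function $\operatorname{rk}$ is subadditive under sums, hence also under partitions into submatrices. It is submultiplicative under entrywise products.
- It does not increase when the rows are replaced by nonnegative combinations of rows. It is at most $k$ if all rows are nonnegative combinations of $k$ nonnegative vectors.
- It is at most $k+1$ if the rows correspond to points of $\mathbb R^k$ and each column lists the values of a nonnegative quadratic polynomial on $\mathbb R^k$.

A *gap matrix* is a finite nonnegative matrix of the form

$$M(x,y)=f(x)+g(y)-\xi(x)\eta(y),\qquad \xi(x),\eta(y)\in\mathbb R^p.$$

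Its ordinary rank is at most $n+1$, and its rows lie in an affine space of dimension at most $n$. Scalars are added to matrices entrywise. No constant below depends on the number of rows or columns.

The first lemma is a form of the factorization principle of [13,22].

**Lemma 1** *Suppose that $\operatorname{rk}(M+\delta)=O(\delta^{-\omega})$ uniformly over gap matrices with entries in $[0,1]$, where $\omega>0$. Let $K$ be a convex body with $-K\subseteq\chi K$. Then some set between $K$ and $(1+\delta)K$ has a lift of order $O(\delta^{-\omega})$. The constant depends on $K$ only through $\chi$.*

*Proof* By John's theorem for $K\cap-K$, we may assume $B\subseteq K\subseteq\chi\sqrt nB$. Choose finite sets $X\subset\operatorname{bd}K$ and $Y\subset K^*$ with $K\subseteq(1+\delta)\operatorname{conv}X$ and $Y^*\subseteq(1+\delta)K$. Split $X$ into $2n$ parts by the index $i$ and the sign $s$ of a coordinate of largest modulus. On each part,

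$$\frac{1-xy}{|x_i|}=\frac1{|x_i|}-sy_i-\sum_{j\ne i}\frac{x_j}{|x_i|}y_j$$

is a gap matrix with bounded entries. Hence $1+c\delta-xy=\operatorname{tr}(A_xB_y)$ on $X\times Y$, for a constant $c$ and factors of order $O(\delta^{-\omega})$. Restricting to a subspace, assume $\sum_yB_y\succ0$.

Let $R$ consist of the points $z$ for which some $A\succeq0$ satisfies $\operatorname{tr}(AB_y)=1+c\delta-zy$ for all $y\in Y$. Then $\operatorname{conv}X\subseteq R\subseteq(1+c\delta)Y^*$. The admissible matrices $A$ form a compact affine section of the semidefinite cone, and $z$ is an affine function of $A$. Take $(1+\delta)R$ and rescale $\delta$. □

**Lemma 2** *A finite matrix of ordinary rank at most $k$ with entries in $[-t,t]$ can be written as $\varphi(x)\psi(y)$, with $\varphi(x)\in[-1,1]^k$ and $\psi(y)\in[-t,t]^k$. Moreover, $\varphi(x)$ is a linear function of row $x$.*

*Proof* Choose rows that form a basis of the row space of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. □

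We also need the theorem of [7]: a convex set of bounded diameter in $\mathbb R^k$ is within distance $s<1$ of an inscribed polytope with $O(s^{-(k-1)/2})$ vertices. Applying it to a parallel body gives the following form.

**Lemma 3** *Let $k,l$ be fixed and $0<s<1$. A compact convex set of dimension at most $k$ in $[-1,1]^l$ is contained in the convex hull of $O(s^{-(k-1)/2})$ points of its affine hull, each within distance $s$ of the set.*

## 3 Almost active pairs

In Sects. 3.1 and 3.2, $M$ is a gap matrix with entries in $[0,\lambda]$, where $\lambda\ge2$. We study its entries that are at most $1$.

### 3.1 A counting estimate

Translate $\xi$ and $\eta$, adjusting $f$ and $g$, so that $\xi(x_0)=\eta(y_0)=0$ for some row $x_0$ and column $y_0$. Then

$$\xi(x)\eta(y)=M(x,y_0)+M(x_0,y)-M(x,y)-M(x_0,y_0)\in[-2\lambda,2\lambda].$$

Put $L=\sqrt{2\lambda}$ and $G=[-2L,2L]^p$. By Lemma 2 we may assume that all $\xi(x)$ and $\eta(y)$ lie in $G/2$. For $\xi,\eta\in G$, define

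$$\bar f(\xi)=\max_y\{\xi\eta(y)-g(y)\},\qquad \bar g(\eta)=\max_{\xi\in G}\{\xi\eta-\bar f(\xi)\},$$

$$W(\xi,\eta)=1+\bar f(\xi)+\bar g(\eta)-\xi\eta.$$

We have $\bar f(\xi(x))\le f(x)$ and $\bar g(\eta(y))\le g(y)$. Therefore

$$M(x,y)=W(\xi(x),\eta(y))-1+a(x)+b(y),\qquad a(x),b(y)\ge0.\tag{3}$$

With either argument fixed, $W$ is convex, is $4pL$-Lipschitz for the maximum norm, and has minimum $1$ on $G$.

**Lemma 4** *The integral operator with kernel $e^{1-W}$ has norm at most $(2\pi)^{p/2}$ on $L^2(G)$.*

*Proof* For $u,v\in L^2(G)$ of norm one, the function

$$F(z)=\iint e^{z(1-W(\xi,\eta))}u(\xi)v(\eta)\,d\xi\,d\eta$$

is entire. It is bounded for $\operatorname{Re}z\ge0$, because $W\ge1$. For $z=it$ the kernel is $e^{it\xi\eta}$ times unimodular functions of $\xi$ and of $\eta$. Plancherel's theorem therefore gives $|z^pF(z)^2|\le(2\pi)^p$ on the imaginary axis. The function $z^pF(z)^2$ grows at most polynomially in the right half-plane. By the Phragmén–Lindelöf principle, the same bound holds at $z=1$. □

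Put $c_0=16p+2$. Call $\xi$ and $\xi'$ *close* if $W(\xi,\cdot)$ and $W(\xi',\cdot)$ are within a factor $c_0$ of each other on $G$. All definitions and results of this subsection also apply with the two arguments exchanged.

**Lemma 5** *Each $\xi\in G/2$ has associated sets $U(\xi),V(\xi)\subseteq G$ with the following properties.*

(i) *The product of their volumes is a positive constant depending only on $p$.*

(ii) *For $\xi'\in U(\xi)$, the functions $W(\xi',\cdot)$ and $W(\xi,\cdot)$ are within a factor $2$.*

(iii) *$W(\xi,\cdot)\le2$ on $V(\xi)$.*

(iv) *If $V(\xi)$ meets $V(\xi')$, then $\xi$ and $\xi'$ are close.*

*Proof* Write $w=W(\xi,\cdot)$ and $P=\{\eta\in G\mid w(\eta)\le2\}$, and choose $\eta_0$ with $w(\eta_0)=1$. The set $P$ contains a cube of side $1/(4pL)$. John's theorem gives a point $z$ and a centered ellipsoid $E$ with $z+E\subseteq P\subseteq z+pE$. Set

$$U(\xi)=\xi+E^*/(8p^2),\qquad V(\xi)=z+E/2.$$

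Since $P-P\subseteq2pE$, we have $E^*\subseteq8p^2[-L,L]^p$, so $U(\xi)\subseteq G$. Properties (i) and (iii) are immediate. By convexity, $\eta_0+(\eta-\eta_0)/w(\eta)\in P$. Thus

$$\eta-\eta_0\in2p\,w(\eta)E\qquad\forall\eta\in G.\tag{4}$$

For $\xi+h\in U(\xi)$, this gives $|h(\eta-\eta_0)|\le w(\eta)/2$. Moreover, $W(\xi+h,\eta)=w(\eta)-h(\eta-\eta_0)+c_h$ for a constant $c_h$. The minimum of this function is $1$, which forces $0\le c_h\le1/2$. This proves (ii).

For (iv), let $\eta_1$ be a common point. The affine function $\ell=W(\xi',\cdot)-w$ is at most $1$ at $\eta_1$. It is at least $-1$ on $\eta_1+E/2\subseteq P$. Its linear part is therefore bounded in modulus by $4$ on $E$. By (4) and $\eta_0-\eta_1\in2pE$, we get $\ell\le1+8p+8pw$. Hence $W(\xi',\cdot)\le c_0w$, and the reverse inequality follows by symmetry. □

Let $\Xi$ be a maximal subset of $G/2$ with no two points close. Its sets $U(\xi)$ are pairwise disjoint, and so are its sets $V(\xi)$. By (i) and the Cauchy–Schwarz inequality, $|\Xi|=O(\operatorname{vol}G)=O(\lambda^{p/2})$. Define $H$ in the same way for the second argument.

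Put $c=4c_0^3$. We say that $\zeta\in\Xi$ lies *between* $\xi\in\Xi$ and $\eta\in H$ if

$$W(\xi,\cdot)\le c\,W(\zeta,\cdot)\ \text{ on }G,\qquad W(\zeta,\eta)\le c.\tag{5}$$

Let $t(\xi,\eta)$ be the number of such $\zeta$.

**Proposition 1** $\sum_{\xi\in\Xi,\,\eta\in H}t(\xi,\eta)=O(\lambda^{p/2})$.

*Proof* For fixed $\zeta$, let $k(\zeta)$ count the $\xi$ satisfying the first condition in (5). Let $k'(\zeta)$ count the $\eta$ satisfying the second. Define

$$u=\sum_{\xi\in\Xi}\frac{\mathbf 1_{U(\xi)}}{\operatorname{vol}U(\xi)}.$$

Then $\|u\|_2^2=\sum_\xi1/\operatorname{vol}U(\xi)=O(\sum_\xi\operatorname{vol}V(\xi))=O(\operatorname{vol}G)$.

If $\xi$ is counted by $k(\zeta)$, then $W\le4c$ on $U(\xi)\times V(\zeta)$. The operator of Lemma 4 therefore maps $u$ to a function that is at least $e^{-4c}k(\zeta)$ on $V(\zeta)$. Consequently

$$\sum_\zeta k(\zeta)^2\operatorname{vol}V(\zeta)=O(\operatorname{vol}G).$$

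If $\eta$ is counted by $k'(\zeta)$, then $W\le4c$ on $U(\zeta)\times U(\eta)$. The same argument, with $u$ built from $H$, gives

$$\sum_\zeta k'(\zeta)^2\operatorname{vol}U(\zeta)=O(\operatorname{vol}G).$$

Now Lemma 5(i) and the Cauchy–Schwarz inequality bound $\sum_\zeta k(\zeta)k'(\zeta)$. □

### 3.2 Partitioning at one scale

A *scheme* is a finite rooted tree whose inner nodes are each assigned to the rows or to the columns. Each leaf $\ell$ carries a set of $N_\ell$ labels.

A *strategy* of a row selects a child at every row node and a label at every leaf, and likewise for a column. We describe the selection of a child as an announcement. Any row strategy and column strategy together determine a leaf and two labels. The pairs that reach a given leaf form a submatrix.

The notation $\tilde O$ hides a fixed power of $\log\lambda$.

**Proposition 2** *There are a constant $c_1=c_1(p)\ge1$ and a scheme, depending only on $p$ and $\lambda$, with*

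$$\sum_\ell1=\tilde O(\lambda^{p/6}),\qquad\sum_\ell N_\ell^{1/3}=\tilde O(\lambda^{2p/9}),\tag{6}$$

*and with the following property. For every gap matrix $M$ with entries in $[0,\lambda]$, strategies can be chosen so that equal labels imply $M(x,y)\le c_1$ and different labels imply $M(x,y)>1$.*

*Proof* Let $\Delta=O(\lambda^{p/2})$, with $\Delta\ge2$, bound $|\Xi|$, $|H|$ and both versions of the sum in Proposition 1. Choose it independently of $M$, and put $\tau=\Delta^{1/3}$.

*Step 1: a graph.* Reserve one dummy label for rows and a different one for columns. Rows with $a(x)>1$ and columns with $b(y)>1$ in (3) always take their dummy label. Represent every other row by a point of $\Xi$ close to $\xi(x)$, and every other column similarly by a point of $H$.

Join $\xi\in\Xi$ to $\eta\in H$ if $W(\xi,\eta)\le2c_0^2$. Entries at most $1$ give edges. Every edge has $t(\xi,\eta)\ge1$, as the choice $\zeta=\xi$ shows. By (3), it suffices to arrange that edges receive equal labels and that equal labels imply $W(\xi,\eta)\le c^2$.

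Suppose that $\xi,z\in\Xi$ have a common neighbour. Let $\xi\vee z\in\Xi$ be close to their midpoint. The difference

$$\tfrac12W(\xi,\cdot)+\tfrac12W(z,\cdot)-W\big(\tfrac{\xi+z}2,\cdot\big)$$

is a nonnegative constant. Evaluation at a common neighbour shows that it is at most $2c_0^2-1$. Hence, for every common neighbour $\eta$, the point $\xi\vee z$ lies between $\xi$ and $\eta$, and also between $z$ and $\eta$.

*Step 2: keys and lists.* We remove vertices in rounds until one side is empty. Let $\Xi',H'$ be the remaining sets, and suppose $h=|H'|\ge|\Xi'|$; otherwise exchange their roles. Remove every $\eta\in H'$ with

$$\sum_{\xi\in\Xi'}t(\xi,\eta)\le2\Delta/h.\tag{7}$$

This removes at least half of $H'$, so there are $O(\log\lambda)$ rounds.

We divide the vertices removed in this round into groups. For each group, every $\xi\in\Xi'$ receives at most one *key*, and every $\eta$ in the group receives a *list* of at most $\mu$ keys. They will satisfy

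$$\xi\text{ is adjacent to }\eta\ \Longrightarrow\ \text{the key is in the list}\ \Longrightarrow\ W(\xi,\eta)\le c^2.\tag{8}$$

The removed vertices with at most $\tau$ neighbours in $\Xi'$ form one group. The key of $\xi$ is $\xi$, and the list of $\eta$ consists of its neighbours in $\Xi'$. We can take $\mu=\min\{\tau,2\Delta/h\}$. There are at most $h\le2\Delta/\mu$ keys.

If there are other removed vertices, then $\tau<h<2\tau^2$. For them put $\mu=4\tau^2/h$. By (7), each has at least $\tau/2$ neighbours $z\in\Xi'$ with $t(z,\eta)\le\mu$. With positive probability, a random sample of $\tilde O(h/\tau)$ points of $\Xi'$ contains such a neighbour for each of them. We can therefore form $\tilde O(h/\tau)$ groups of at most $2\tau$ vertices, each group having a common such $z$.

In such a group, the key of $\xi$ is $\xi\vee z$, whenever this is defined. The list of $\eta$ consists of the points between $z$ and $\eta$. Step 1 and (5) give (8). At most $2\tau\mu$ keys occur in the lists of the group, and we discard all others.

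Put $T=\mu$ in the first case and $T=\tau$ in the second. In either case the number $g$ of groups satisfies

$$1\le T\le\tau,\qquad g\mu=\tilde O(T),\tag{9}$$

and each group uses at most $2\mu\Delta/T^2$ keys. These bounds persist when $g,\mu$ are rounded up and $T$ is rounded down to powers of two.

*Step 3: hashing.* We use two-level hashing as in [12]. Distribute the keys of a group randomly into $\mu$ buckets. By Chernoff's bound, there is a choice for which each bucket has $\tilde O(\Delta/T^2)$ keys and meets each list in at most $l=O(\log\lambda)$ keys.

A random map to $l^2$ values is injective on a given such intersection with probability at least $1/2$. Hence there are $O(\log\lambda)$ maps such that each intersection is mapped injectively by one of them.

*Step 4: the scheme.* Both vertices announce their removal round, which is $\infty$ if they were never removed. They then proceed as follows.

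1. The earlier vertex announces its case, the parameters $T,g,\mu$, and its group.
2. The other vertex announces the bucket of its key.
3. The earlier vertex announces the index of a map that is injective on the part of its list in this bucket.
4. The other vertex announces the value of its key under this map.

Each takes as label the position in the bucket of its own key with this value, or its dummy label if it has no such key. The labels agree exactly when the key is in the list.

We allow all parameters satisfying (9), so that the tree is independent of $M$. Ties are resolved by a fixed rule, and all unspecified choices are arbitrary. Each value of $T$ accounts for $\tilde O(T)$ leaves with $N_\ell=\tilde O(\Delta/T^2)$. The sums in (6) are therefore $\tilde O(\Delta^{1/3})$ and $\tilde O(\tau^{1/3}\Delta^{1/3})=\tilde O(\Delta^{4/9})$. □

### 3.3 Partitioning at all scales

**Theorem 1** *Fix $J\ge1$. Let $\rho\ge2$ and $t_j=\rho^{-j}$. Every gap matrix $M$ with entries in $[0,1]$ can be partitioned into submatrices, called tiles, with the following properties. In each tile, rows and columns carry words $\alpha(x),\beta(y)$ of length $J$, over alphabets of sizes $N_1,\dots,N_J=\tilde O(\rho^{2p/3})$.*

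(i) *If the words agree in their first $j$ letters, then $M(x,y)\le t_j$.*

(ii) *If they first differ in letter $j$, then $M(x,y)>t_j/c_1$.*

(iii) *There are $\tilde O(t_J^{-p/6})$ tiles. With $N=N_1\cdots N_J$, the sum of $N^{1/3}$ over all tiles is $\tilde O(t_J^{-2p/9})$.*

*Here $\tilde O$ hides a power of $\log\rho$ that depends on $J$.*

*Proof* Put $\lambda=c_1\rho$ and start with one tile and empty words. Suppose that $j$ letters have been constructed. Within a tile, the rows and columns with a given word form a block with entries at most $t_j$. Apply Proposition 2 to $\lambda M/t_j$ on each block, using arbitrary strategies if one side of the block is empty.

All blocks use the same scheme. Their strategies therefore partition the whole tile according to the leaf reached, including the pairs whose words already differ. Append the labels as the next letters. This gives (i) and (ii), and multiplying the bounds (6) over the $J$ steps gives (iii). □

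## 4 Lifts and algorithms

### 4.1 Storing a table in a matrix inequality

The next lemma stores $m^4$ numbers in a factorization of order roughly $m$. For $\alpha,\beta\in\{1,\dots,m\}^3$, let $D_3(\alpha,\beta)$ count the coordinates in which they differ.

**Lemma 6** *Fix $\kappa>0$. For $m\ge2$ there is $\Gamma=O(m^\kappa)$, with $\Gamma\ge1$, such that the following holds. For every table $\sigma:\{1,\dots,m\}^3\times\{1,\dots,m\}\to[-2,2]$ and every $0<\delta<1/2$, the matrix*

$$\sigma(\alpha,k)-\sigma(\beta,k)+\Gamma D_3(\alpha,\beta)+\delta,$$

*with rows $(\alpha,k)$ and columns $\beta$, has $\operatorname{rk}=O(m^{1+\kappa}\log(1/\delta))$.*

*Proof* Call an entrywise inequality *certified* if its slack has $\operatorname{rk}=O(m^{1+\kappa})$.

*Step 1: a code.* Let $q$ be a large constant. There is a linear map $E:\mathbb F_2^q\to\mathbb F_2^{10q}$ whose coordinate functionals are distinct and nonzero, and for which the images of distinct vectors differ in at least a quarter of the positions. Indeed, a random map fails with probability at most $2^qe^{-5q/4}+(10q+1)^22^{-q}$.

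Put $l=\lceil\log_qm\rceil$. The product code $E^{\otimes l}$ [9] encodes arrays of $q^l\ge m$ bits into $m'=(10q)^l$ bits. Its coordinate functionals are again distinct and nonzero. Choose $q$ so that $m'=O(m^{1+\kappa/2})$ and $4^l=O(m^{\kappa/2})$.

Take arrays $s,s'$ and a position $k$, and encode both arrays along their first $i$ axes. Let $F_i$ be the fraction of disagreements among the positions whose last $l-i$ coordinates equal those of $k$. Then $4F_{i+1}-F_i$ is an average of terms, one for each line parallel to axis $i+1$ through these positions. Each term is nonnegative by the distance property of $E$.

For fixed $(s,k)$, each term is a nonnegative combination of the indicators that its line in the partial encoding of $s'$ has a given content. There are at most $2^qm'$ such indicators in total for each $i$. Summing with weights $4^i$ certifies

$$[s_k\ne s'_k]=F_0\le4^lF_l.\tag{10}$$

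*Step 2: random tables.* Choose arrays $s(\alpha)$ independently and uniformly. Write their codewords as unit vectors $u(\alpha)$ with entries $\pm1/\sqrt{m'}$. These vectors have mean zero and covariance $I/m'$.

Write $\alpha=(a,b,c)$ and $\beta=(a',b',c')$. Let $A_{ab}$ have columns $u(a,b,1),\dots,u(a,b,m)$. Let $B_\beta$ have entries $B_\beta(a,b)=u(\beta)u(a,b,c')$.

We use the matrix Bernstein inequality [20, Theorem 1.6]. Suppose that $Z_i$ are independent centered $k_1\times k_2$ matrices of norm at most $1$, and that $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $1$. Then

$$\Pr\Big\{\Big\|\sum Z_i\Big\|\ge t\Big\}\le(k_1+k_2)e^{-t^2/(2+2t/3)}.$$

This applies to $A_{ab}$, column by column. Conditionally on $u(\beta)$, it applies to $B_\beta$ entry by entry, apart from the entry $B_\beta(a',b')=1$. Hence, with probability at least $2/3$, all these matrices have norm at most $\Lambda=O(\log m')$, where $\Lambda\ge2$. Call such a family $s$ *good*.

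For a good family put $u=u(\alpha)$ and $u'=u(\beta)$. With $e_i$ denoting unit coordinate vectors, expansion gives

$$\begin{aligned}1-uu'={}&-(e_a-e_{a'})^TB_\beta(e_b-e_{b'})+(u'-u)^TA_{ab}(e_{c'}-e_c)\\&+\big(1-B_\beta(a,b')\big)+\big(1-B_\beta(a',b)\big)+\big(u\,u(a,b,c')-1\big).\end{aligned}$$

We bound the five terms by certified inequalities.

- The first is at most $\frac\Lambda2(\|e_a-e_{a'}\|^2+\|e_b-e_{b'}\|^2)$. For each column, the slack is a nonnegative quadratic polynomial in $(e_a,e_b)\in\mathbb R^{2m}$.
- The second is at most $\frac14\|u'-u\|^2+\Lambda^2\|e_{c'}-e_c\|^2$. For each row, the slack is a nonnegative quadratic polynomial in $(u',e_{c'})\in\mathbb R^{m'+m}$.
- The last three are at most $2[a\ne a']$, $2[b\ne b']$ and $0$. Each slack has at most $m$ distinct rows or at most $m$ distinct columns.

Since $F_l=\frac14\|u'-u\|^2=\frac12(1-uu')$, their sum certifies $F_l\le2\Lambda^2D_3$. Together with (10), this certifies

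$$[s_k(\alpha)\ne s_k(\beta)]\le2\cdot4^l\Lambda^2D_3(\alpha,\beta).\tag{11}$$

*Step 3: arbitrary tables.* More than half of all families are good. Hence every table of bits $\varpi$, padded with zeros, is the sum modulo $2$ of two good families $s,\tilde s$. The slack in

$$\varpi_k(\beta)-\varpi_k(\alpha)\le[s_k(\alpha)\ne s_k(\beta)]+[\tilde s_k(\alpha)\ne\tilde s_k(\beta)]$$

has at most $4m$ distinct rows. By (11), the inequality $\varpi_k(\beta)-\varpi_k(\alpha)\le4^{l+1}\Lambda^2D_3$ is certified.

Write $\sigma=-2+\sum_{i\ge1}2^{2-i}\varpi^{(i)}+r$, with $O(\log(1/\delta))$ tables of bits and $0\le r\le\delta$. The remainder contributes $r(\alpha,k)+(\delta-r(\beta,k))$, which has $\operatorname{rk}\le m+1$. Since $\operatorname{rk}D_3\le3m$, we can take $\Gamma=4^{l+2}\Lambda^2$. □

This lemma allows many blocks to use the same factors, at the price of a penalty outside the blocks.

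**Lemma 7** *Let rows and columns carry words $\alpha(x),\beta(y)$, with Hamming distance $h(x,y)$. Suppose that the letter positions split into three sets, on each of which at most $m$ subwords are possible. Let $\Phi(x),\Psi(y)$ be vectors of fixed dimension, with $\|\Psi(y)\|_1\le t$. Suppose that each word $v$ has a nonempty set $Z_v$ of at most $m$ points, with coordinates in $[-2,2]$, such that*

$$\Phi(x)\in\operatorname{conv}Z_{\alpha(x)},\qquad z\Psi(y)\ge0\quad\forall z\in Z_{\beta(y)}.$$

*Then, with $\kappa,\Gamma,\delta$ as in Lemma 6,*

$$\operatorname{rk}\big(\Phi\Psi+t(\Gamma h+\delta)\big)=O(m^{1+\kappa}\log(1/\delta)).$$

*Proof* Regard words as triples of subwords. List $Z_v$ as $z(v,1),\dots,z(v,m)$, allowing repetitions. Write $\Phi(x)=\sum_k\pi_k(x)z(\alpha(x),k)$ with convex weights. Then

$$\Phi\Psi=\sum_k\pi_k\,z(\beta,k)\Psi+\sum_i\Psi_i\sum_k\pi_k\big(z_i(\alpha,k)-z_i(\beta,k)\big).$$

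The first sum has $\operatorname{rk}\le m$. For the second, apply Lemma 6 to the tables $\pm z_i$, splitting the columns by the sign of $\Psi_i$. This proves the bound with $\|\Psi\|_1(\Gamma D_3+\delta)$ in place of $t(\Gamma h+\delta)$. The difference of these two penalties is a sum of four nonnegative matrices with at most $m$ distinct rows each. □

### 4.2 Factoring a tile

Fix $J$ and choose $\rho=\delta^{-9/(10J)}$ in Theorem 1, so that $t_J=\delta^{9/10}$. Throughout this subsection, $\delta$ is sufficiently small in terms of $n$ and $J$.

**Proposition 3** *On each tile,*

$$\operatorname{rk}\big(M+(4n+9)\delta\big)=O\big(\rho^{2n+3}(N^{1/3}+\delta^{-p/20})\big).$$

*Proof* We have $N_j\le\rho^p$. Put

$$m=\lceil\rho^{n+2}(N^{1/3}+\delta^{-p/20})\rceil\le\delta^{-3n},\qquad\kappa=\frac1{12nJ^2},\qquad c_2=2n+4.$$

A greedy split divides the letter positions into three sets with at most $N^{1/3}\rho^p\le m$ subwords each. Thus Lemma 7 applies to the prefixes of any given length, and its bound is $O(\rho m)$.

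For each $j$, apply Lemma 2 to every block of rows and columns that share a prefix of length $j$. Use zero vectors if one side of the block is empty. This defines $\varphi_j(x)\in[-1,1]^{n+1}$ and $\psi_j(y)\in[-t_j,t_j]^{n+1}$ throughout the tile. The matrix $M_j=\varphi_j\psi_j$ equals $M$ on these blocks, and $|M_j|\le(n+1)t_j$ everywhere.

Let $h_j$ be the Hamming distance between prefixes of length $j$, and define

$$\delta_j=\delta+c_2\delta\sum_{i=j}^Jt_i,\qquad R_j=M_j+\delta_j+2c_2\Gamma t_jh_j.$$

Then $R_0=M+\delta_0$ and $\delta_j\le(4n+9)\delta\le t_J$. We bound $\operatorname{rk}R_j$ by downward induction.

*The last level.* Take $\Phi=(\varphi_J,1)$ and $\Psi=(\psi_J,\delta)$. The points $\Phi(x)$ of a block span an affine space of dimension at most $n$. Lemma 3, with $s=\delta/((n+1)t_J)$, encloses them in the convex hull of $O(\delta^{-p/20})$ points. These points have nonnegative products with every $\Psi(y)$ of the block. Here and below, take $Z_v=\{0\}$ if there are no rows to enclose.

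Apply Lemma 7 with $t=c_2t_J$, and add $c_2\Gamma t_Jh_J$. Since $\operatorname{rk}h_J\le J\rho^p$, we obtain $\operatorname{rk}R_J=O(\rho m)$.

*From level $j+1$ to level $j$.* Let $a$ and $b$ be the $(j+1)$st letters of the row and the column. Assign unit vectors $u_a\in\mathbb R^{k_0}$ to the letters so that $\theta(a,b)=(u_au_b)^2$ satisfies

$$\theta(a,b)(n+1+2c_2\Gamma)\le\frac1{2c_1}\qquad(a\ne b).\tag{12}$$

Normalized random sign vectors achieve this with $k_0=O(\Gamma\log\rho)$. We have $\theta(a,a)=1$ and $\operatorname{rk}\theta\le k_0$. The choice of $\kappa$ ensures $k_0^J\le\rho$.

With entrywise products, put

$$P=M_j+\delta_{j+1}-\theta\big(M_{j+1}+\delta_{j+1}+2c_2\Gamma t_{j+1}[a\ne b]\big).$$

Since $h_{j+1}=h_j+[a\ne b]$, we have the identity

$$R_j=\theta R_{j+1}+\big(P+c_2t_j(\Gamma h_j+\delta)\big)+c_2\Gamma(t_j-2t_{j+1}\theta)h_j.\tag{13}$$

The first term has $\operatorname{rk}\le k_0\operatorname{rk}R_{j+1}$. The third is a sum of $j$ nonnegative matrices with at most $\rho^{2p}$ distinct rows each.

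For the second term, fix the letter $a$ of the row. Then $P=\Phi\Psi$, where

$$\Phi=(\varphi_j,\varphi_{j+1},1),\qquad\Psi=\big(\psi_j,\ -\theta\psi_{j+1},\ (1-\theta)\delta_{j+1}-2c_2\Gamma t_{j+1}\theta[a\ne b]\big).$$

By (12), $\|\Psi\|_1\le c_2t_j$. Consider the rows and columns with a given prefix $v$ of length $j$. If $b=a$, then $P=0$. If $b\ne a$, Theorem 1(ii) and (12) give $P\ge t_{j+1}/(2c_1)$.

Apply Lemma 3 to the points $\Phi(x)$ of these rows, with $s=1/(2c_1c_2\rho)$. It yields a set $Z_v$ of $O(\rho^{n+1})$ points. For $b=a$ their products with $\Psi$ vanish, because they lie in the affine hull. For $b\ne a$ their products are at least $t_{j+1}/(2c_1)-sc_2t_j=0$. So Lemma 7 applies.

There are at most $\rho^p$ letters $a$. Hence (13) gives

$$\operatorname{rk}R_j\le k_0\operatorname{rk}R_{j+1}+O(\rho^{p+1}m).$$

It follows that $\operatorname{rk}R_0=O(\rho^{p+2}m)$, as required. □

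**Theorem 2** *Let $n\ge2$, $\chi\ge1$ and $\nu>0$. There is a constant $c(n,\chi,\nu)$ with the following property. For every convex body $K\subset\mathbb R^n$ with $-K\subseteq\chi K$ and every $0<\delta<1$, some set $K_\delta$ with*

$$K\subseteq K_\delta\subseteq(1+\delta)K$$

*has a lift of order at most $c(n,\chi,\nu)\,\delta^{-(n-1)/5-\nu}$.*

*Proof* Sum Proposition 3 over the tiles. By Theorem 1(iii), every gap matrix with entries in $[0,1]$ satisfies

$$\operatorname{rk}\big(M+(4n+9)\delta\big)=\tilde O\Big(\rho^{2n+3}\big(t_J^{-2p/9}+t_J^{-p/6}\delta^{-p/20}\big)\Big).$$

Since $t_J=\delta^{9/10}$, both terms in the inner parentheses equal $\delta^{-p/5}$. Choose $J>(2n+3)/\nu$, rescale $\delta$ and apply Lemma 1. Larger values of $\delta$ are covered by increasing the constant. □

If the centroid of $K$ is the origin, then $\chi=n$ is admissible. The same order therefore gives Hausdorff error $\delta$ uniformly over all convex bodies of diameter one.

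### 4.3 An algorithm without accumulating cuts

Given $S,Q$ and tolerances $0<\varepsilon,\varepsilon'\le1$, the approximate oracle of [5, Sect. 3.1] does one of two things. Either it proves the inequality in (2) with $\delta=\varepsilon'/\varepsilon$, or it returns $(z,v)\in S\times Q$ with $vz>1+\varepsilon'$.

**Algorithm 1**

0. Take a feasible value $\gamma^1$ and put $\vartheta=\sqrt{1+\varepsilon'}$. By Theorem 2, choose $D(\gamma^1)\subseteq S^0\subseteq\vartheta D(\gamma^1)$ and $C^*\subseteq Q\subseteq\vartheta C^*$. Set $k=1$.
1. Call the oracle on $S^k=\{z\in S^0\mid dz\le\gamma^k\}$ and $Q$. If it proves the bound, stop.
2. Otherwise use its pair to set $x^k=\vartheta z/(vz)$ and $\gamma^{k+1}=dx^k$. Increase $k$ and go to 1.

**Corollary 1** *Under the assumptions of Sect. 2, Algorithm 1 makes at most $1+2\log(\gamma^1/\gamma^*)/\log(1+\varepsilon')$ oracle calls. It ends with a feasible value satisfying (2) for $\delta=\varepsilon'/\varepsilon$. Every set passed to the oracle has a lift of order $O((\varepsilon')^{-(n-1)/5-\nu})$. The constant depends on $n$, $\nu$ and the asymmetries of $D(\gamma^1)$ and $C$.*

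*Proof* We have $z/\vartheta\in\Omega$ and $vz>\vartheta^2$, so $x^k\in\Omega$. Since $v/\vartheta\in C^*$ and $(v/\vartheta)x^k=1$, the point $x^k$ is feasible. Thus $\gamma^*\le\gamma^{k+1}\le\gamma^k/\vartheta$, which bounds the number of calls. Finally, $D(\gamma^k)\subseteq S^k$, and the objective cut increases the order by one. □

### 4.4 Lower bounds

The *size* of a block diagonal lift is the sum of the squared orders of its blocks. For a linear lift this is the number of inequalities. A second-order cone constraint of dimension $k$ can be written with $O(k)$ blocks of order two. The following proof adapts the counting method of [6,18].

**Theorem 3** *For fixed $n\ge2$ there is $c>0$ such that, for every sufficiently small $\delta$, some regular instance of (CDC) with $B\subseteq C\subseteq2B$ has the following property. If $S,Q$ satisfy (2) for a feasible value $\gamma$, then every lift of $S$ has size at least*

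$$c\,\delta^{-(n-1)/4}\big/\sqrt{\log(1/\delta)}.$$

*In particular, its order is at least $\sqrt c\,\delta^{-(n-1)/8}\log^{-1/4}(1/\delta)$.*

*Proof* Let $\delta\le1/20$. Choose a set $\mathcal U$ of unit vectors with $u_n\le-1/2$, with pairwise products at most $1-4\delta$, and with $|\mathcal U|\ge c'\delta^{-p/2}$. For $I\subseteq\mathcal U$, take $d=e_n$ and

$$C_I=\operatorname{conv}\big(B\cup(1+4\delta)I\big),\qquad P_I=\operatorname{conv}\big(\tfrac12B\cup(1+3\delta)I\big),\qquad\Omega_I=\operatorname{conv}(P_I\cup\{2e_n\}).$$

We have $P_I\subset\operatorname{int}C_I$, and the first $n-1$ coordinates of any point of $P_I$ have norm less than one. A segment from $P_I$ to $2e_n$ can therefore meet the hyperplane $x_n=0$ only inside $\operatorname{int}B$. This proves (1). Every feasible point on such a segment is a limit of points of the segment outside $C_I$, so the instance is regular.

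If $S_I$ satisfies (2) for this instance, then $(1+3\delta)I\subseteq S_I\subseteq(1+\delta)C_I\subseteq2B$. Its support function at $u\in\mathcal U$ is at least $1+3\delta$ for $u\in I$, and at most $1+\delta$ otherwise. Hence the sets $S_I$ are pairwise at Hausdorff distance at least $2\delta$.

Suppose that each has a lift of size at most $s$. Pass to the affine hull of the lift, whose dimension is $k\le s$. By John's theorem, assume that the lift contains the unit ball and lies in the ball of radius $k$. A blockwise restriction and congruence make $A_0$ the identity. Then $\|A_i\|\le1$, and the coefficients of the affine map lie in $[-2,2]$. The lift is thus specified by $k$, a block pattern and $O(s^2)$ bounded numbers.

Suppose that two such lifts have the same $k$ and the same pattern, and that their numbers differ by at most $t$. Dividing any point of one by $1+s^3t$ gives a point of the other. Their images are therefore at distance $O(s^3t)$. Taking $t$ to be a small multiple of $\delta/s^3$ gives

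$$2^{|\mathcal U|}\le(s/\delta)^{O(s^2)},$$

which proves the bound on the size. A lift of order $r$ has size at most $r^2$. □

On these same instances, Theorem 2 applied to $C$ and $C^*$ gives sets satisfying (2) at $\gamma^*$. Their lifts have order $O(\delta^{-(n-1)/5-\nu})$, with a constant depending only on $n$ and $\nu$.

## 5 Comparisons and conclusions

Table 1 lists worst-case exponents of $1/\delta$ for approximating convex bodies in fixed dimension. They refer to the number of inequalities, the total cone dimension or the matrix order, as appropriate.

**Table 1** Worst-case exponents

| Description | Exponent | Source |
|---|---|---|
| Polytope in the original space | $(n-1)/2$ | [7,8] |
| Linear or second-order cone lift | at least $(n-1)/4$ | Theorem 3 |
| Semidefinite lift | between $(n-1)/8$ and $(n-1)/5$ | Theorems 2 and 3 |

The closest earlier constructions are those of Shitov [19] and of Kwan, Sauermann and Zhao [14]. From them we take the idea of sharing factors among separated blocks and paying for the resulting error with the slack between blocks.

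Other ingredients also have predecessors. Lemma 5 is a functional version of the volume reciprocity for Macbeath regions and polar caps used in [1,16]. The proof of Lemma 4 follows the usual pattern of complex interpolation. The indicators of local code contents in Lemma 6 resemble the variables of linear programming decoding [11]. Theorem 1 is the step that removes all assumptions on the boundary and makes the construction apply to every convex body.

Our results bound the order of a description. The lifts may be dense, and we claim no bound on the time needed to construct them or to run the nonconvex oracle. We also leave open the exact semidefinite exponent, which lies between $(n-1)/8$ and $(n-1)/5$.
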